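# A Sharp Validation Overfitting Law for Online Task Reweighting in Few Shot Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

NestedMAML learns task weights by consulting one small validation set at every iteration, and its weight update carries no sign constraint. We ask how much such a learner can overfit the validation set, and how negative its weights may safely be. For arbitrary reweighting rules, we determine the worst case up to absolute constants, jointly in the number of iterations $T$, the batch size $m$, the step size, the condition number $\kappa$, and the permitted ratio $\nu$ of negative to positive weight. There is a threshold at $\nu=1/\kappa$. The number of validation tasks needed stays bounded in $T$ below it, grows like $mT\log T$ at it, and grows like $mT^2$ above it. With non-negative weights, the same three laws hold for strongly convex, convex and non-convex losses, respectively. None of the bounds depends on the model dimension or on the number of training tasks.

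## 1 Introduction

MAML (Finn, Abbeel, and Levine 2017) treats all training tasks alike, which hurts when some of them are out of distribution. NestedMAML (Killamsetty et al. 2022) gives the tasks weights and adjusts those weights online to lower the loss on clean validation tasks. Its authors report that a validation set as small as 1% of the training set is enough. With their settings, each validation task is then consulted more than a thousand times.

It is not clear why such a set should remain representative. Its gradients are never applied to the model directly. However, it chooses $m$ real numbers at every step, and the model depends on all of them. Sharing weights across clusters does not remove the concern, because a shared weight also changes at every step.

The sign of the weights raises a second question. Ren et al. (2018) clip weights at zero, the update stated for NestedMAML has no clipping, and Regatti, Chen, and Gupta (2020) use negative weights on purpose. We show that one formula answers both questions.

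**Our contributions are the following.** 1) We find the worst-case validation overfitting of online reweighting, with upper and lower bounds that match in all the parameters above. 2) For the upper bound, we prove a form of Maurey's sampling argument that allows *fewer than one sample per step*. This keeps the bound sharp for small step sizes. 3) For the lower bound, we show that gradient steps on convex functions can unpack the binary digits of a weight into separate coordinates. 4) We show that the NestedMAML update itself, projected onto the permitted weights, has the same threshold.

## 2 Related Work

Most theory for learned weights concerns optimization (Ren et al. 2018; Ivanova and Ablin 2023; Das et al. 2026), as does the theorem of Killamsetty et al. On the statistical side, Mansour et al. (2021) obtain a penalty $\tilde O(\sqrt{p/N})$ for selecting one fixed mixture of $p$ sources with $N$ validation points. Bao et al. (2021) bound the validation gap of unrolled differentiation through stability, and Zhou et al. (2026) give related bounds. These stability bounds concern particular update rules and grow with the number of iterations. Our bound covers every rule and time-varying weights, and it comes with a matching lower bound. Adaptive data analysis protects a holdout set by limiting the information it releases (Dwork et al. 2015). We impose no such limit.

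The closest approach is that of Park, Şimşekli, and Erdogdu (2022), who cover the set reachable by contractive SGD by listing recent index sequences. Their count diverges as the step size tends to zero, and it does not treat real or signed weights. A plain covering of the $mT$ weights does give the right upper bound in our two unbounded regimes as $T\to\infty$. In that limit, our contribution is the lower bound.

We use Maurey's argument (Pisier 1981), inequalities for the Wills functional (Vitale 1996; Mourtada 2023), and convex interpolation (Taylor, Hendrickx, and Glineur 2017). Our Lemma 2 is related in spirit to monotone shifts of Gaussian measure (Üstünel and Zakai 2000). Using iterates as memory is an established lower-bound device (Amir, Koren, and Livni 2021; Abbe et al. 2021).

## 3 Preliminaries

### 3.1 Notations

The loss of training task $i$ after adaptation is
$$f_i(\theta)=\mathcal L\big(\mathcal Alg(\theta,\mathcal D_i^S),\mathcal D_i^Q\big).$$
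The corresponding losses of the $N$ validation tasks are $v_1,\dots,v_N$. Their average is $\widehat V$, and their expectation, the test loss, is $V$. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

Training starts at $\theta_0=0$ and takes place in a ball $\Theta\subset\mathbb R^d$ centered there. We choose units in which the radius and the smoothness constant are both 1. A $C^1$ function $f$ has *curvature in $[a,b]$* if $f-\frac a2\|\cdot\|^2$ and $\frac b2\|\cdot\|^2-f$ are convex.

**Assumption 1.** On $\Theta$, each $f_i$ has curvature in $[\mu,1]$ and satisfies $\|\nabla f_i\|\le2$.

For $\mu>0$, the condition number is $\kappa=1/\mu$. Finn et al. (2019) give conditions under which adaptation preserves smoothness and strong convexity.

**Assumption 2.** The $v_j$ are i.i.d. continuous random functions, independent of the training tasks and batches. Each increment $(v_j-V)(\theta)-(v_j-V)(\theta')$ is sub-Gaussian with variance proxy $\sigma^2\|\theta-\theta'\|^2$.

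By Hoeffding's lemma, this increment condition holds for all $\sigma$-Lipschitz losses, convex or not.

### 3.2 NestedMAML

Let $f_{t,1},\dots,f_{t,m}$ be the batch at step $t$, and put
$$F_{t,w}(\theta)=\theta-\eta\sum_{i=1}^m w_i\nabla f_{t,i}(\theta).$$
We have absorbed the factor $1/m$ into the weights. NestedMAML takes one gradient step of size $\gamma$ on $w\mapsto\widehat V(F_{t,w}(\theta_t))$ and then applies $F_{t,w}$ with the new weights.

## 4 Methodology

### 4.1 Problem Formulation

We normalize the positive weight in each batch and allow negative weight up to $\nu$:
$$\mathcal B_\nu=\{w^+-w^-:\ w^\pm\ge0,\ \|w^+\|_1=1,\ \|w^-\|_1\le\nu\}.$$
A *reweighting rule* chooses $w_t\in\mathcal B_\nu$ as any measurable function of all the data, and sets
$$\theta_{t+1}=\Pi_\Theta F_{t,w_t}(\theta_t).$$
Here $\Pi_\Theta$ is the Euclidean projection, which is never active in our lower bounds. The quantity of interest is
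$$\mathrm{Gap}=\sup\ \mathbb E\big[V(\theta_T)-\widehat V(\theta_T)\big].$$
The supremum is over dimensions, tasks satisfying Assumptions 1 and 2, batch sequences, and rules.

This quantity controls the test loss. Suppose a rule does at least as well on $\widehat V$ as a model $\theta^\circ$ chosen without the validation set, such as the skyline trained on clean tasks only. Then $\mathbb EV(\theta_T)\le V(\theta^\circ)+\mathrm{Gap}$.

Throughout, $m\ge3$, $T\ge1$ and $0<\eta\le1$. We allow two ranges for $(\mu,\nu)$:

- $0\le\mu\le\frac12$ and $0\le\nu\le1$ (convex losses, signed weights);
- $-1\le\mu<0$ and $\nu=0$ (non-convex losses, non-negative weights).

### 4.2 The Overfitting Law

Set
$$\epsilon=\nu-\mu,\qquad \Lambda=1+\eta\epsilon,\qquad \lambda=\max(\Lambda,1).$$
One step stretches distances by a factor of at most $\Lambda$. The *memory* of the learner is $n=T$ if $\epsilon\ge0$, and $n=\min\{T,\lceil1/(\eta|\epsilon|)\rceil\}$ if $\epsilon<0$. For real $x\ge0$, define
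$$h(x)=\log\binom{m+x}{m}=\sum_{i=1}^m\log\Big(1+\frac xi\Big).$$
Finally, let
$$\mathcal D=\sum_{t=0}^{n-1}h(k_t),\qquad k_t=\eta^2\lambda^t\sum_{s=0}^{n-1}\lambda^s.\tag{1}$$

| | Strongly convex, signed weights | Non-negative weights | Order of $\mathcal D$ as $T\to\infty$ |
|---|---|---|---|
| $\epsilon<0$ | $\nu<1/\kappa$ | strongly convex | $h(\eta/\lvert\epsilon\rvert)/(\eta\lvert\epsilon\rvert)$ |
| $\epsilon=0$ | $\nu=1/\kappa$ | convex | $mT\log T$ |
| $\epsilon>0$ | $\nu>1/\kappa$ | non-convex | $m\eta\epsilon T^2$ |

*Table 1: The three regimes. A worst-case gap of $\delta$ requires, and is ensured by, $N\asymp\sigma^2\mathcal D/\delta^2$ validation tasks.*

**Theorem 1.** *For all parameters as above and all $N\ge1$,*
$$c\,\sigma\sqrt{\mathcal D/N}\ \le\ \mathrm{Gap}\ \le\ C\,\sigma\sqrt{\mathcal D/N}.$$
*The lower bound is attained in dimension $O(mT+\mathcal D)$.*

Appendices A–D contain the proof. Formula (1) has a simple reading. The weights chosen $t$ steps before the end can be replaced by $k_t$ samples drawn from them, and describing those samples costs about $h(k_t)$ nats. For small step sizes $k_t$ is far below 1, and we show that the accounting is still valid.

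**Step Size and Batch Size.** Below the threshold, $\mathcal D\le4\log(em)/\epsilon^2$ for every $T$ and $\eta$. This is the true order when $\eta\le|\epsilon|$ and $T\ge1/(\eta|\epsilon|)$. So with clipped weights, $O(\sigma^2\kappa^2\log m/\delta^2)$ validation tasks can be reused indefinitely, however many training tasks there are. With clipped weights, the full step $\eta=1$ and $T\ge\kappa\ge m$, we get $\mathcal D\asymp m\kappa\log(e\kappa/m)$.

At the threshold, $\mathcal D\asymp\eta^2T^2\log m$ for $T\le\eta^{-2}$, and $\mathcal D\asymp mT\log(e\eta^2T/m)$ for $T\ge m\eta^{-2}$.

**Weights Sharing.** Assign the $i$-th task of every batch in our constructions to cluster $i$. The lower bound then holds with only $m$ shared weights. In particular, three shared weights can already require order $T^2$ validation tasks.

### 4.3 Overfitting of the NestedMAML Update

The lower bound in Theorem 1 uses a worst-case rule, but the threshold is also visible for the gradient rule. Consider NestedMAML with uniform initial weights, full validation batches, and weights projected onto $\mathcal B_\nu$. For $\nu<\mu$, Theorem 1 bounds its gap uniformly in $T$ and $\gamma$. For $\nu\ge\mu$, no such bound exists.

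**Proposition 1.** *Let $0<\mu\le\nu$ and $T\ge\eta^{-2}$. There is a problem satisfying Assumptions 1 and 2 on which this algorithm has*
$$\mathbb E\big[V(\theta_T)-\widehat V(\theta_T)\big]\ge c\,\sigma\sqrt{T\log m/N}-8T/\gamma .$$

The proof is in Appendix D.

## 5 Conclusion

Formula (1) gives the worst-case validation cost of online reweighting. For strongly convex losses, this cost is bounded in time exactly when the negative weight is kept below $1/\kappa$ times the positive weight.

The $T\log T$ and $T^2$ lower bounds use weights whose precision grows with $T$, and losses whose Hessians are not uniformly Lipschitz. We do not claim that the gradient rule attains these two rates. Its exact rate at and above the threshold remains open.

---

# Supplementary Material

## A NOTATIONS AND TOOLS

Let $\mathcal R_t$ be the set of values of $\theta_t$ over all weight sequences in $\mathcal B_\nu$. This set does not depend on the validation tasks. For a bounded nonempty $P\subset\mathbb R^d$ and a standard Gaussian vector $g$, the Gaussian width and the logarithm of the Wills functional are
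$$\mathsf G(P)=\mathbb E\sup_{x\in P}\langle g,x\rangle,$$
$$\mathsf W(P)=\log\mathbb E\exp\sup_{x\in P}\Big(\langle g,x\rangle-\tfrac12\|x\|^2\Big)=\log\int e^{-\mathrm{dist}(z,P)^2/2}\frac{dz}{(2\pi)^{d/2}}.$$

We use four known facts.

**(F1)** For $P\subset\Theta$ and $\tau>0$, we have $\tau\mathsf G(P)-\tau^2/2\le\mathsf W(\tau P)\le\tau\mathsf G(P)$. The first inequality is Jensen's. The second is from Vitale (1996).

**(F2)** If $F$ is 1-Lipschitz on $P$, then $\mathsf W(F(P))\le\mathsf W(P)$ (Mourtada 2023).

**(F3)** A centered process whose increments are sub-Gaussian with variance proxy $s^2\|x-x'\|^2$ has expected supremum over $P$ at most $Cs\,\mathsf G(P)$. This is Talagrand's comparison theorem (Vershynin 2018, Corollary 8.6.3).

**(F4)** Suppose finitely many points $\xi_a$, vectors $G_a$ and numbers $\phi_a$ satisfy
$$\phi_b\ge\phi_a+\langle G_a,\xi_b-\xi_a\rangle+\|G_a-G_b\|^2\qquad\text{for all }a,b.$$
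Then some $\phi$ with curvature in $[0,\frac12]$ on the whole space has $\nabla\phi(\xi_a)=G_a$ for all $a$ (Taylor, Hendrickx, and Glineur 2017).

With the convention $1/0=\infty$, put
$$\omega=\log\lambda\in[0,\eta],\quad n_0=\min(n,1/\omega),\quad A=\eta\lambda^{n-1},\quad k=A^2n_0,\quad \ell=\log(ek/m).$$
Note that $n_0\ge1$. Define
$$\mathcal D'=\begin{cases}n_0\,k\log\big(em/\max(k,1)\big),&k\le m,\\[2pt] m\,\ell\,\min(n,\ell/\omega),&k>m.\end{cases}$$

**Lemma 1.** $\mathcal D\le C\mathcal D'$.

*Proof.* The function $h$ is increasing and concave, with $h(0)=0$. Since $\sum_{j<n}e^{-\omega j}\le2n_0$, we have $k_{n-1-j}\le2ke^{-\omega j}$. Hence $\mathcal D\le2\sum_{j<n}h(ke^{-\omega j})$.

The estimates $h(x)\le x\sum_{i\le m}1/i$ and $\binom ab\le(ea/b)^b$ give
$$h(x)\le4x\log\frac{em}{\max(x,1)}\quad(x\le m),\qquad h(x)\le2m\log\frac{ex}m\quad(x\ge m).$$

If $k\le m$, term $j$ is at most $4k\log(em/\max(k,1))\cdot(1+\omega j)e^{-\omega j}$. The last factor sums to at most $3n_0$.

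If $k>m$, at most $\min(n,\ell/\omega)$ indices have $ke^{-\omega j}>m$, and each contributes at most $2m\ell$. The other indices contribute at most $12mn_0$ in total, by the first case with $k=m$. ∎

## B DETAILED ANALYSIS OF THE UPPER BOUND

By (F2), a union of $Q$ contracted copies of a set raises $\mathsf W$ by at most $\log Q$. The next lemma shows that the cost is much smaller when the copies barely move.

**Lemma 2.** *Let $P$ be bounded and nonempty. Let $F_1,\dots,F_Q:P\to\mathbb R^d$ satisfy $\|F_i(x)-x\|\le s$ and*
$$\|F_i(x)-F_i(x')\|^2\le\langle F_i(x)-F_i(x'),x-x'\rangle.\tag{2}$$
*Then for every $p\ge1$,*
$$\mathsf W\Big(\bigcup_iF_i(P)\Big)\le\mathsf W(P)+\frac{\log Q}p+\frac{(p-1)s^2}2.$$

*Proof.* By (2), each $F_i$ is 1-Lipschitz. By monotone convergence along a countable dense subset, we may assume that $P$ is finite. Let
$$\psi=e^{-\mathrm{dist}(\cdot,P)^2/2},\qquad \psi_i=e^{-\mathrm{dist}(\cdot,F_i(P))^2/2}.$$

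Fix $i$. List the distinct points $y_a$ of $F_i(P)$, choose a preimage $x_a$ of each, and put $u_a=y_a-x_a$. Condition (2) says that $\langle u_a-u_b,y_a-y_b\rangle\le0$. Let $C_a$ be the open Voronoi cell of $y_a$. These cells cover $\mathbb R^d$ up to a null set.

We claim that the translated cells $C_a-(p-1)u_a$ are pairwise disjoint. For $a\ne b$, any $z\in C_a$ and $z'\in C_b$ satisfy $\langle z-z',y_a-y_b\rangle>0$. This rules out $z-z'=(p-1)(u_a-u_b)$ and proves the claim.

For $z\in C_a$, use $\mathrm{dist}(z,P)\le\|z-x_a\|$ and complete the square:
$$\begin{aligned}
\psi_i(z)^p\psi(z)^{1-p}&\le\exp\Big(-\tfrac p2\|z-y_a\|^2+\tfrac{p-1}2\|z-x_a\|^2\Big)\\
&=\exp\Big(\tfrac{p(p-1)}2\|u_a\|^2-\tfrac12\|z-(p-1)u_a-y_a\|^2\Big)\\
&\le e^{p(p-1)s^2/2}\,\psi_i\big(z-(p-1)u_a\big).
\end{aligned}$$
Integrate over $C_a$ and sum over $a$. The claim and (F2) give
$$\int\psi_i^p\psi^{1-p}\le e^{p(p-1)s^2/2}\int\psi_i\le e^{p(p-1)s^2/2}\int\psi.$$
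Hölder's inequality now yields
$$\int\max_i\psi_i\le\Big(\sum_i\int\psi_i^p\psi^{1-p}\Big)^{1/p}\Big(\int\psi\Big)^{1-1/p}\le Q^{1/p}e^{(p-1)s^2/2}\int\psi.$$
Taking logarithms finishes the proof. ∎

**Lemma 3 (fractional sampling).** *For every $\tau>0$ and every real $x>0$,*
$$\mathsf W(\tau\mathcal R_{t+1})\le\mathsf W(\tau\Lambda\mathcal R_t)+\frac{25\eta^2\tau^2}{2x}+4h(x).$$

*Proof.* By (F2), we may ignore the projection in the last step. Write $F_w=F_{t,w}$.

For $w\in\mathcal B_\nu$, the function $\sum_iw_if_{t,i}$ has curvature in $[-\epsilon,1]$. So $F_w$ is the gradient of a function with curvature in $[0,\Lambda]$, and
$$\|F_w(\theta)-F_w(\theta')\|^2\le\Lambda\langle F_w(\theta)-F_w(\theta'),\theta-\theta'\rangle.$$
For $C^2$ functions this follows by averaging the Hessian along the segment, and in general by mollification. We also have $\|F_w(\theta)-\Lambda\theta\|\le\eta(2\|w\|_1+|\epsilon|)\le5\eta$. Thus the maps $\tau\Lambda\theta\mapsto\tau F_w(\theta)$ satisfy the hypotheses of Lemma 2 on $P=\tau\Lambda\mathcal R_t$, with $s=5\eta\tau$.

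Each $w\in\mathcal B_\nu$ is the mean of a random vector $e_I-\nu e_{I'}$, where $I\in\{1,\dots,m\}$, $I'\in\{0,\dots,m\}$ and $e_0=0$. Let $\tilde w$ be the average of $K$ independent copies. It lies in a fixed subset of $\mathcal B_\nu$ of size at most $\binom{m+K}m^2=e^{2h(K)}$.

Put $y=\tau F_w(\theta)$ and $\tilde y=\tau F_{\tilde w}(\theta)$. Then $\mathbb E\tilde y=y$ and $\mathbb E\|\tilde y\|^2\le\|y\|^2+s^2/K$. So for each fixed $g$,
$$\langle g,y\rangle-\tfrac12\|y\|^2\le\mathbb E_{\tilde w}\big[\langle g,\tilde y\rangle-\tfrac12\|\tilde y\|^2\big]+\frac{s^2}{2K}.$$
Bound this expectation by the maximum over $\tilde w$, take the supremum over $\theta$ and $w$, and apply Lemma 2:
$$\mathsf W(\tau\mathcal R_{t+1})\le\mathsf W(P)+\frac{s^2}{2K}+\frac{2h(K)}p+\frac{(p-1)s^2}2.$$

If $x\ge1$, take $K=\lceil x\rceil$ and $p=1$, and use $h(K)\le2h(x)$. If $x<1$, take $K=1$ and $p=1/x$, and use $xh(1)\le h(x)$. ∎

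**Lemma 4.** $\mathsf G(\mathcal R_T)\le24\sqrt{\mathcal D}$.

*Proof.* Apply Lemma 3 backwards over the last $n$ steps. At step $T-1-t$, use the scale $\tau\Lambda^t$ and $x=k_t$. Since $\sum_{t<n}\eta^2\Lambda^{2t}/k_t\le1$,
$$\mathsf W(\tau\mathcal R_T)\le\mathsf W(\tau\Lambda^n\mathcal R_{T-n})+\tfrac{25}2\tau^2+4\mathcal D.$$
Apply (F1) on both sides and take $\tau^2=4\mathcal D/13$. This gives
$$\mathsf G(\mathcal R_T)\le\Lambda^n\mathsf G(\mathcal R_{T-n})+15\sqrt{\mathcal D}.$$

If $n=T$, the first term vanishes. Otherwise $\Lambda^n\le1/e$, and we repeat the argument on earlier blocks of $n$ steps. The same estimate holds for a shorter initial block, with the same $k_t$. The total is at most $15\sqrt{\mathcal D}/(1-1/e)\le24\sqrt{\mathcal D}$. ∎

*Remark.* Exact normalization is not essential. If each weight vector may be rescaled by a factor in $[1/\chi,1]$, sample that factor from $\{1/\chi,1\}$ as well. The proof then applies with $2m$ in place of $m$ and $\max(\epsilon,\epsilon/\chi)$ in place of $\epsilon$.

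## C DETAILED ANALYSIS OF THE LOWER BOUND

We construct tasks with $\mathsf G(\mathcal R_T)^2\ge c\mathcal D'$. In the first $T-n$ steps every task is $\frac12\|\theta\|^2$, so the iterate stays at 0. Number the remaining steps $j=0,\dots,n-1$.

Split $\theta=(x,y)$ into *scratch* and *storage* coordinates. Put $\mu_+=\max(\mu,0)$ and $m'=m-2\ge m/3$. Batch $j$ consists of
$$\begin{aligned}
f_-&=\tfrac{\mu_+}2\|x\|^2+\tfrac12\|y\|^2,\\
f_0&=\tfrac{\mu_+}2\|x\|^2+\tfrac\mu2\|y\|^2+\phi_j(\theta),\\
f_i&=f_0-\langle c_{j,i},\theta\rangle\qquad(1\le i\le m').
\end{aligned}$$
Here $\|c_{j,i}\|\le1$, the function $\phi_j$ has curvature in $[0,\frac12]$, and $\nabla\phi_j(0)=0$. These tasks satisfy Assumption 1. Any $c_{j,i}$ not specified below is zero.

Give weight $-\nu$ to $f_-$, weight $u_i\ge0$ to $f_i$, and weight $1-\sum_iu_i\ge0$ to $f_0$. Before projection, the step is
$$(x,y)\mapsto(\Lambda_0x,\Lambda y)-\eta\nabla\phi_j(x,y)+\eta\sum_iu_ic_{j,i},\tag{3}$$
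where $\Lambda_0=1-\eta\mu_+(1-\nu)\in[1-\eta/2,1]$.

If $\epsilon<0$, then $\eta|\epsilon|\le\frac12$ and $n-1<1/(\eta|\epsilon|)$, so $\Lambda^{n-1}\ge\frac14$. In every case, therefore, for $0\le p\le p'\le n-1$,
$$\eta\Lambda^p\le A,\qquad\Lambda^{p-p'}\le4,\qquad\eta\Lambda^{n-1-j}\ge\tfrac14Ae^{-\omega j}.\tag{4}$$

Fix a sufficiently large absolute constant $\ell_0$.

**Lemma 5 (direct writing).** *If $\ell\le\ell_0$, there are tasks in dimension at most $mn$ with $\mathsf G(\mathcal R_T)^2\ge c\mathcal D'$.*

*Proof.* Use no scratch coordinates and set $\phi_j=0$. Let $K=\min(m',\lceil k\rceil)$ and $a^2=\min(1,K/(2k))$. For $j<\lceil n_0\rceil$, let $c_{j,i}=ae_{j,i}$, where the $e_{j,i}$ are orthonormal storage vectors.

Form $K$ disjoint groups of $r=\lfloor m'/K\rfloor$ indices. At each of these steps, give weight $1/K$ to at most one index in each group. By (3) and (4), every iterate has squared norm at most $2n_0A^2a^2/K\le1$.

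Given $g$, choose in each group the index with the largest coordinate of $g$, provided that coordinate is positive. We have $\mathbb E\max(0,g_1,\dots,g_r)\ge c\sqrt{\log(er)}$. The steps used satisfy $\omega j\le1$, so (4) gives $\mathsf G(\mathcal R_T)\ge c\,n_0Aa\sqrt{\log(er)}$. Hence
$$\mathsf G(\mathcal R_T)^2\ge c\,n_0\min(k,K)\log(em'/K).$$

If $k\le m$, then $k/3\le K\le2\max(k,1)$ and $K\le m'$, so the right side is at least $c\mathcal D'$. If $k>m$, it is at least $cn_0m$, while $\mathcal D'\le\ell_0^2n_0m$. ∎

Direct writing stores only a bounded number of bits per weight. The next construction stores order $\ell$ bits per weight.

**Lemma 6 (unpacking digits).** *If $\ell>\ell_0$, there are an integer $D\asymp\mathcal D'$ and tasks in dimension at most $2D$ for which the projection of $\mathcal R_T$ onto the storage coordinates contains $\{0,1/(400\sqrt D)\}^D$. In particular, $\mathsf G(\mathcal R_T)^2\ge c\mathcal D'$.*

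*Proof.* Put
$$b=\lfloor\ell/8\rfloor,\qquad n_1=\big\lceil\tfrac14\min(n,\ell/\omega)\big\rceil,\qquad D=n_1m'b,\qquad J=\lceil1/\eta\rceil.$$
Then $D\asymp\mathcal D'$. Since $k\le\eta n\,e^{2\eta n}$, a large $\ell_0$ forces $\eta n\ge8$. So every $j<n_1$ satisfies $\omega j\le\ell/4$ and $n-1-j\ge J$.

*Registers.* Each pair $(j,i)$ with $j<n_1$ and $1\le i\le m'$ has its own register, consisting of one scratch coordinate and $b$ storage coordinates. Let $c_{j,i}$ be the unit vector of that scratch coordinate. At step $j$, the weight $u=u_i$ is chosen from
$$U=\frac{2^{-b}}m\{0,1,\dots,2^b-1\}.$$
These weights sum to at most 1. Let $\Phi(u)\in\{0,a_j\}^b$ be $a_j$ times the vector of binary digits of $2^bmu$. The number $a_j>0$ is fixed below.

*Intended trajectory.* A register is zero until step $j$, and equals $(\eta u,0)$ just after it. We will arrange that $p$ steps later it equals
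$$\xi_u=\eta\big(\alpha_pu,\ \beta_p\Phi(u)\big),\qquad\alpha_p=(\Lambda_0-\eta/4)^p,\qquad\beta_p=\eta\Lambda^p\sum_{s=1}^{\min(p,J)}\Lambda^{-s}.\tag{5}$$
We have $2^{-\eta}\le\Lambda\le e^\eta$ and $1\le\eta J\le2$. Therefore
$$\beta_p\le8\Lambda^p\ \text{ for all }p,\qquad\beta_p\ge e^{-2}\Lambda^p\ \text{ for }p\ge J.\tag{6}$$
For $p<J$ we have $\eta p<1$, so
$$\beta_p\le e,\qquad\alpha_p\ge(1-3\eta/4)^{1/\eta}\ge\tfrac14.\tag{7}$$
Define $a_j$ by $\eta\beta_{n-1-j}\,a_j=1/(400\sqrt D)$. If (5) holds, the final storage vector ranges over all vertices of the stated cube.

*The digit map is Lipschitz.* By (4) and (6), $\eta\beta_{n-1-j}\ge cAe^{-\ell/4}$. Also $A^2n_1\ge k/4=me^{\ell-1}/4$. Hence
$$\|\Phi(u)-\Phi(u')\|\le a_j\sqrt b\le\frac{Ce^{\ell/4}}{A\sqrt{n_1m'}}\le\frac{Ce^{-\ell/4}}m.$$
Distinct points of $U$ are at least $e^{-\ell/8}/m$ apart. So for large $\ell_0$, the map $\Phi$ is $\frac1{26}$-Lipschitz.

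*Potentials.* We define a potential on the register for each age $p$. For $p\ge J$, use $x^2/8$, where $x$ is the scratch coordinate of the register. For $p<J$, we need a potential whose gradient at $\xi_u$ is
$$G_u=\eta\big(\alpha_pu/4,\ -\Phi(u)\big).$$
In both cases, (3) then carries (5) from age $p$ to age $p+1$.

To construct the potential for $p<J$, observe that $\langle G_u,\xi_{u'}\rangle$ is symmetric in $u$ and $u'$. With the values $\phi_u=\frac12\langle G_u,\xi_u\rangle$, the condition in (F4) therefore reads
$$\tfrac12\langle G_u-G_{u'},\xi_u-\xi_{u'}\rangle\ge\|G_u-G_{u'}\|^2.$$
This is equivalent to
$$\tfrac18\alpha_p^2|u-u'|^2\ge(2+\beta_p)\|\Phi(u)-\Phi(u')\|^2.$$
It holds by (7) and the Lipschitz bound, since $1/128\ge5/26^2$. So the potential exists. Its gradient vanishes at the origin because $\xi_0=G_0=0$.

Let $\phi_j$ be the sum of the current potentials of all registers written before step $j$. They act on disjoint coordinates, so $\phi_j$ has curvature in $[0,\frac12]$. The function $\phi_j$ does not depend on the weights chosen.

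*The iterates stay in $\Theta$.* The squared norm of the scratch part is at most
$$\frac{m'\eta^2}{m^2}\sum_{p\ge0}(1-\eta/4)^p=\frac{4\eta(m-2)}{m^2}\le\frac12.$$
By (4) and (6), each storage coordinate is at all times at most $32e^2/(400\sqrt D)$. So the squared norm of the storage part is also below $\frac12$. The projection is never active, and (5) holds by induction.

Finally, orthogonal projection does not increase Gaussian width, and the cube has width $\sqrt{D/(2\pi)}/400$. ∎

## D PROOFS OF THE MAIN STATEMENTS

**Proof of Theorem 1.** The process $V-\widehat V$ is centered, and its increments have variance proxy $\sigma^2\|\theta-\theta'\|^2/N$. Every rule outputs a point of $\mathcal R_T$, which is independent of this process. By (F3) and Lemma 4,
$$\mathbb E\big[V(\theta_T)-\widehat V(\theta_T)\big]\le\mathbb E\sup_{\mathcal R_T}(V-\widehat V)\le C\sigma\sqrt{\mathcal D/N}.$$

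For the lower bound, take the training tasks of Lemma 5 or Lemma 6. Let $v_j(\theta)=\frac12\|\theta\|^2-\sigma\langle z_j,\theta\rangle$, where the $z_j$ are independent standard Gaussian vectors. Then
$$V(\theta)-\widehat V(\theta)=\frac\sigma{\sqrt N}\langle g,\theta\rangle$$
with $g$ standard Gaussian. Among the finitely many weight sequences in the construction, let the rule choose the one that maximizes $\langle g,\theta_T\rangle$. Its gap is at least $c\sigma\sqrt{\mathcal D'/N}$, and Lemma 1 completes the lower bound.

The two bounds together also show that $\mathcal D\asymp\mathcal D'$. This gives the dimension bound and the orders quoted in Section 4.2. ∎

*Remark.* Every function $f$ used above is a MAML loss. For an inner step size $\alpha\le1$, take the support loss $\frac14\|\theta\|^2$ and the query loss $f(\,\cdot\,/(1-\alpha/2))$.

**Proof of Proposition 1.** Let the vectors $e_{t,i}$ be orthonormal, and put $a=1/(2\eta\sqrt T)\le\frac12$. Batch $t$ consists of the fresh tasks
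$$\frac\mu{2\nu}\|\theta\|^2\qquad\text{and}\qquad\frac\mu2\|\theta\|^2-a\langle e_{t,i},\theta\rangle\quad(1\le i\le m-1).$$
They satisfy Assumption 1 because $\mu\le\mu/\nu\le1$. Any $w\in\mathcal B_\nu$ multiplies $\theta_t$ by a number in $[0,1]$ and adds an orthogonal vector of norm at most $2\eta a=T^{-1/2}$. So the iterates stay in $\Theta$.

Take $v_j(\theta)=-\sigma\langle z_j,\theta\rangle$ with $z_j$ as above. Then $V=0$ and $-\widehat V(\theta)=\sigma\langle g,\theta\rangle/\sqrt N$. Since $\widehat V(F_{t,w}(\theta_t))$ is affine in $w$, the projected gradient step minimizes
$$\widehat V(F_{t,w}(\theta_t))+\frac{\|w-w^{\rm old}\|^2}{2\gamma}$$
over $\mathcal B_\nu$. This set contains the uniform vector $w^{\rm old}$ and has diameter at most 4.

Compare the minimizer with the choice that puts weight $-\nu$ on the first task and weight 1 on the best of the others. That choice leaves the coefficient of $\theta_t$ equal to 1, so
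$$-\widehat V(\theta_{t+1})\ge-\widehat V(\theta_t)+\frac{\sigma}{2\sqrt{NT}}\max_{i<m}\langle g,e_{t,i}\rangle-\frac8\gamma.$$
The maximum has expectation at least $c\sqrt{\log m}$. Summing over $t$ proves the claim. ∎
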